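# How Much Data Does Invariance Need? A Sharp Threshold for Discrete Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) often identifies latent variables by requiring their distribution to be the same in several environments. Yao et al. (2025) place this *marginal invariance* in one framework with other invariances, and leave discrete variables and finite samples open. We determine how far their guarantee for marginal invariance extends in these two directions. Let the latent vector have $S$ states and the invariant block a fixed number $q$ of values. Two generic environments identify the block in the population. With $K=o(S)$ generic environments, however, the number of samples needed per environment is

$$n^*=e\,S\,\Lambda^{2/((K-1)(q-1))},$$

where $\Lambda$ counts the partitions of $S$ states into $q$ equal classes. This is exact up to a constant factor for every such $K$, and up to $1+o(1)$ when $K\to\infty$. Above the threshold, the block can be recovered almost exactly. Below it, no estimator beats guessing. For one invariant bit among $N$ binary latents, two environments need $\Theta(4^{2^N})$ samples, whereas paired views need $O(2^N)$.

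## 1 Introduction

CRL seeks the latent variables behind entangled observations (Schölkopf et al., 2021). Yao et al. (2025) showed that many of its identifiability results follow one recipe: choose an encoder that loses no information, and make part of its output respect a known invariance. The invariance may be equality of values across views, or equality of distributions across environments. Their Theorem 3.1 reaches the same conclusion in both cases, provided that no wrong encoder is exactly invariant. They name discrete variables and finite-sample guarantees as directions for future work.

This paper shows that the recipe extends to discrete variables, but that its finite-sample form can be doubly exponentially expensive. A wrong encoder does not have to be exactly invariant to mislead a learner. It only has to be invariant up to sampling error. Each environment tests only $q-1$ numbers about an encoder, so among many encoders some pass by accident. We compute the sample size at which these accidents end.

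Our contributions are the following:

- We find the sample complexity of marginal invariance in generic environments, including the leading constant when $K\to\infty$. Recovery passes from chance level to almost perfect at this threshold (Theorem 3.1).
- We show that the best split of a budget between environments and samples costs $\Theta(S^2)$ observations (Theorem 3.2).
- We extend the lower bound to restricted encoder classes. The cost is exponential in the description length of the encoder divided by the number of environments (Theorem 3.3).
- We show that paired views and designed environments both avoid the barrier (Section 5.2).

**Table 1.** Samples needed to recover one invariant bit among $N$ binary latents, with $S=2^N$, to any fixed accuracy and confidence between chance and certainty.

| Invariance | Data | Samples | Result |
|---|---|---|---|
| Sample level | Paired views | $O(S)$ | Prop. 5.1 |
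| Marginal | Two designed environments | $O(S^5)$ | Prop. 5.2 |
| Marginal | Two generic environments | $\Theta(4^S)$ | Thm. 3.1 |
| Marginal | $K$ generic environments, $1\ll K\ll S$ | $(1+o(1))\,eS\Lambda^{2/(K-1)}$ each | Thm. 3.1 |
| Marginal | Best number of generic environments | $\Theta(S^2)$ in total | Thm. 3.2 |

## 2 Problem Setting

**Notation.** We write $[q]=\{1,\dots,q\}$. The integer $q\ge2$ is fixed, and limits are taken as $m\to\infty$. Unmarked constants $C,c_0>0$ depend only on $q$ and may change between lines. Logarithms are natural.

**Definition 2.1 (Discrete latent model).** The latent vector $z=(z_A,z_{A^c})$ takes values in $[q]\times[m]$, where $m\ge2$ and $S=qm$. We observe $x=f(z)$, where $f$ is an unknown bijection onto a known alphabet $\mathcal X$. The value of $z_A$ splits $\mathcal X$ into $q$ classes of size $m$, and we call this partition $\sigma^*$. The set of all such partitions is $\Sigma$, and

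$$\Lambda=|\Sigma|=\frac{S!}{q!\,(m!)^q}.$$

We number the classes of each partition arbitrarily. Environments $P_1,\dots,P_K$ on $\mathcal X$, with $K\ge2$, are *marginally invariant on* $\sigma$ if

$$P_1(\sigma=c)=\dots=P_K(\sigma=c)\qquad\text{for all }c\in[q].$$

This imposes $D=(K-1)(q-1)$ linear constraints.

> **Intuition.** An invertible encoder is a bijection $\mathcal X\to[q]\times[m]$. Its first output defines a member of $\Sigma$, and it block-identifies $z_A$ exactly when that member is $\sigma^*$. Invertibility plays the role of the sufficiency constraint of Yao et al., as reconstruction does in their synthetic experiment.

**Definition 2.2 (Generic environments).** Draw $\sigma^*$ uniformly from $\Sigma$. Then draw $(P_1,\dots,P_K)$ from normalized Lebesgue measure on the polytope of all tuples that are marginally invariant on $\sigma^*$.

**Remark.** Let $\omega$ be the common law of $z_A$. The slice of the polytope above $\omega$ has volume proportional to $\prod_c\omega_c^{K(m-1)}$. Hence

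$$\omega\sim\mathrm{Dir}(a,\dots,a),\qquad a=K(m-1)+1,$$

and the conditional laws $P_k(\cdot\mid\sigma^*=c)$ are independent and uniform on their simplices. In causal terms, every environment redraws the mechanism of $z_{A^c}$ given $z_A$ and leaves $z_A$ alone.

**Definition 2.3 (Accuracy).** For any $\hat\sigma:\mathcal X\to[q]$, let $\mathrm{acc}(\hat\sigma,\sigma^*)$ be the fraction of states on which the two agree, maximized over permutations of the labels. Guessing achieves at least $1/q$.

> **Problem setting.** The learner receives $n$ independent samples from each generic environment and estimates $\sigma^*$. It knows $q$, $m$, the environment labels and the law in Definition 2.2. It has unlimited computation. Probabilities refer to both the instance and the samples.

## 3 Finite-Sample Theory of the Invariance Principle

**High-level overview.** We first check that the model is identifiable and that enforcing invariance is the optimal way to learn it. We then locate the sample size at which learning becomes possible. All proofs are in Appendix B.

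**Proposition 3.1 (Population identifiability).** *For every $K\ge2$, almost surely $\sigma^*$ is the only member of $\Sigma$ on which the environments are marginally invariant.*

**Proposition 3.2 (The optimal regularizer).** *Let $Y_{kc}$ count the samples of environment $k$ in class $c$ of a candidate $\sigma$, and put $M_{kc}=Y_{kc}+m-1$. The posterior probability of $\sigma$ is proportional to*

$$\frac{\prod_c\big(\sum_kM_{kc}\big)!}{\prod_{k,c}M_{kc}!}.$$

> **Intuition.** Up to a constant, this is the probability that Fisher's exact test of homogeneity assigns to the table $(M_{kc})$. We call its maximizer the *Fisher rule*. It is an invariance criterion, and it maximizes the probability of exact recovery.

**Theorem 3.1 (Sharp threshold).** *For every $\delta\in(0,1)$ there is $C_\delta$, depending only on $q$ and $\delta$, with the following property. Let $2\le K=o(m)$, and put*

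$$n^*=e\,S\,\Lambda^{2/D},\qquad w=\delta+C_\delta/\sqrt D .$$

*For all large $m$:*

1. *If $n\le e^{-w}n^*$, every estimator satisfies $\mathbb E\,\mathrm{acc}(\hat\sigma,\sigma^*)\le 1/q+\delta$.*
2. *If $n\ge e^{w}n^*$, some estimator has accuracy $1-o(1)$ with probability at least $1-\delta$. If moreover $K=o(m/\log m)$, the Fisher rule returns $\sigma^*$ with probability at least $1-\delta$.*
3. *If $K$ is fixed and $n\le e^{-w}n^*$, the law of the data is within total variation $\delta$ of the law obtained from $K$ independent, uniformly random distributions on $\mathcal X$.*

> **Discussion.** Under a wrong partition, class frequencies differ between environments by about $S^{-1/2}$. Under the true one, they differ by about $n^{-1/2}$. Each of the $D$ constraints therefore supplies about $\frac12(\log(n/S)-1)$ nats of evidence. The threshold is where the total reaches $\log\Lambda$.
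>
> Since $\Lambda=q^{S-o(S)}$, the sample size is exponential in $S/K$. Part 1 excludes even a weakly informative representation below the threshold. Part 3 says that, with a fixed number of environments, the data do not reveal whether an invariant block exists at all.

**What about collecting more environments?** They help greatly, but only down to a quadratic total cost.

**Theorem 3.2 (Total budget).** *Fix $\delta\in(0,1)$ and let $m$ be large.*

1. *For all $K\ge2$ and $n\ge1$, every estimator satisfies*
$$\mathbb P\big(\mathrm{acc}(\hat\sigma,\sigma^*)\ge 1/q+\delta\big)\le\frac{Kn/m+\log2}{\delta^2S}.$$
2. *There are $K,n$ with $Kn=O_{q,\delta}(S^2)$ for which some estimator has accuracy at least $1-\delta$ with probability at least $1-\delta$.*

**What about restricting the encoder?** Prior knowledge of $f$ shrinks the set of candidates, and the same formula gives a lower bound. For two partitions, let $T_{ij}$ be the number of states in class $i$ of the first and class $j$ of the second. Call them *$\varepsilon$-independent* if $|T_{ij}/m-1/q|\le\varepsilon$ for all $i,j$.

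**Theorem 3.3 (Restricted encoders).** *Draw $\sigma^*$ uniformly from a known family $\mathcal H\subseteq\Sigma$, and let $K=o(\log|\mathcal H|)$. Put $n^*_{\mathcal H}=eS|\mathcal H|^{2/D}$, with $w$ as in Theorem 3.1. For all large $m$:*

1. *If $n\le e^{-w}n^*_{\mathcal H}$, every estimator satisfies $\mathbb P(\hat\sigma=\sigma^*)\le\delta$.*
2. *If distinct members of $\mathcal H$ are uniformly $o(1)$-independent and $n\ge e^wn^*_{\mathcal H}$, the Fisher rule on $\mathcal H$ returns $\sigma^*$ with probability at least $1-\delta$.*

> **Discussion.** With labels, learning one of $2^p$ encoders to fixed accuracy takes $O(p)$ samples. Selecting it by marginal invariance takes at least order $S\,2^{2p/D}$ samples when $D=o(p)$.

## 4 Related Works

**Multi-environment CRL.** Ahuja et al. (2024) identify stable latents from marginal invariance under polynomial mixing. Shrestha and Fu (2025) allow nonlinear mixing and as few as two domains, under a domain-variability assumption. These results, like those of Yao et al. (2025), concern the population. Proposition 3.1 gives a discrete counterpart, and Theorem 3.1 gives its statistical price.

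**Finite samples and discrete latents.** Acartürk et al. (2024) and Lee et al. (2026) prove finite-sample guarantees for interventional CRL with linear mixing. Zhang et al. (2026) identify discrete latents through structured measurement models. Zhou et al. (2026) construct invariant-learning problems that are solvable from polynomially many samples but conditionally hard to compute. Our obstruction is statistical and applies to every algorithm. We know of no earlier sharp sample threshold for representation learning from marginal invariance.

**Number partitioning.** The closest mathematics concerns accidental balance. Random numbers can be split into two parts with exponentially close sums (Karmarkar et al., 1986; Borgs et al., 2001). For $S$ Gaussian vectors in dimension $D=o(S)$, the discrepancy has order $\sqrt S\,2^{-S/D}$ (Costello, 2009; Turner et al., 2020). Kızıldağ (2023) studies a planted version. These results suggest our exponent for $q=2$. Our problem requires a lower bound on inference from count data, with any fixed number of classes and an unknown common marginal.

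**Planted models.** For $q=2$, our model resembles the negatively spiked Wishart model of Perry et al. (2018), with a spike tending to $-1$. All-or-nothing transitions were proved in other models by Reeves et al. (2019) and Niles-Weed and Zadik (2020). We borrow the truncated moment method from this literature, and the change of measure to the planted model from Achlioptas and Coja-Oghlan (2008).

## 5 Case Studies

### 5.1 One invariant bit

Take $N$ binary latents with one invariant, so that $q=2$ and $S=2^N$. Then $\Lambda\sim2^S/\sqrt{2\pi S}$, and two environments give

$$n^*\sim\frac{e}{2\pi}\,4^{2^N}.$$

For $N=8$, the formula for $n^*$ evaluates to about $6\times10^{153}$ with two environments and $5\times10^{21}$ with nine. A sample size polynomial in $S$ requires $\Omega(2^N/N)$ environments.

If $f$ is known to be linear over $\mathbb F_2$, there are $S-1$ candidates, and they are pairwise independent. For $K=o(N)$, Theorem 3.3 gives the threshold $eS(S-1)^{2/(K-1)}$.

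Suppose instead that $z_A=x_1+R(x_2,\dots,x_N)$ for an unknown quadratic polynomial $R$ over $\mathbb F_2$. There are $2^{N(N-1)/2}$ candidates. Any two differ on at least a quarter of the states under either labelling, because a nonconstant quadratic takes each value at least that often. Accuracy above $7/8$ therefore determines $\sigma^*$. With two environments it needs $\Omega(2^{N^2})$ samples.

### 5.2 Two ways around the barrier

The first is to use a different invariance on the same instance.

**Proposition 5.1 (Paired views).** *Take two generic environments. Observe independent pairs $(x,\tilde x)$, obtained by drawing $c\sim\omega$ and then, independently, $x\sim P_1(\cdot\mid\sigma^*=c)$ and $\tilde x\sim P_2(\cdot\mid\sigma^*=c)$. Then $O_{q,\delta}(S)$ pairs give accuracy at least $1-\delta$ with probability tending to one.*

The second is to choose the environments. Thus the lower bound concerns typical instances and cannot be extended to all instances.

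**Proposition 5.2 (Designed environments).** *For every $\sigma^*$ there are two positive distributions, marginally invariant on $\sigma^*$, for which minimizing $\max_c|\hat P_1(\sigma=c)-\hat P_2(\sigma=c)|$ over $\Sigma$ returns $\sigma^*$ from $O(S^{2q+1})$ samples, with probability tending to one. Here $\hat P_k$ is the empirical distribution.*

## 6 Conclusion

Marginal invariance identifies discrete latent blocks from two generic environments, but learning them takes about $eS\Lambda^{2/D}$ samples per environment. Invariances with the same population guarantee can therefore differ enormously in cost.

Our results keep $q$ fixed and let the whole variant mechanism change. Known structure in the latent mechanisms can lower the cost. For bounded $K$ we determine the sample complexity only up to a constant factor, and the estimators attaining the threshold use exhaustive search.

# Appendix

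## A Preliminaries

Let $\Delta$ be the simplex of distributions on $[q]$, with Lebesgue measure in the first $q-1$ coordinates, and let $u$ be its center. Write $h_\alpha$ for the Dirichlet density with parameter $\alpha$. A scalar used as a vector denotes the constant vector. $\mathrm{Mult}$ and $\mathrm{Pois}$ are the multinomial and Poisson mass functions.

Let $Y$ be a count vector with sum $n'$, let $b\ge1$ be an integer, and put $M=n'+q(b-1)$. Then

$$h_{b+Y}(\mu)=\frac{(M+q-1)!}{M!}\,\mathrm{Mult}(Y+b-1;M,\mu).\tag{1}$$

We also use

$$\mathrm{Mult}(y;M,\mu)=\frac{\prod_c\mathrm{Pois}(y_c;M\mu_c)}{\mathrm{Pois}(M;M)},\qquad \mathrm{Pois}(j;\lambda)\le\lambda^{-1/2},\qquad \mathrm{Pois}(j;j)\ge\frac1{e\sqrt j}\ \ (j\ge1).\tag{2}$$

Stirling's formula gives, as $b\to\infty$,

$$h_b(u)\sim q^{q/2}(qb/2\pi)^{(q-1)/2}.\tag{3}$$

We need three facts on log-concavity, and Fano's inequality.

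- **(F1)** A full-dimensional linear image of the uniform law on a convex polytope has a log-concave density (Prékopa, 1973).
- **(F2)** A log-concave density on $\mathbb R^r$ with covariance $V$ is at most $C_r(\det V)^{-1/2}$ (Lovász and Vempala, 2007, Theorem 5.14).
- **(F3)** If laws with log-concave densities converge weakly to a nondegenerate Gaussian, their densities converge uniformly and in $L^1$ (Cule and Samworth, 2010, Proposition 2).
- **(F4)** If every fixed output succeeds with prior probability at most $p_0<1$, every estimator succeeds with probability at most $(I(\sigma^*;\text{data})+\log2)/\log(1/p_0)$.

## B Proofs

### B.1 Proofs for Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Let $\sigma\ne\sigma^*$. Some class $U$ of $\sigma$ contains exactly one of two states that lie in the same class of $\sigma^*$. Moving $P_1$-mass between these states preserves invariance on $\sigma^*$ and changes $P_1(U)-P_2(U)$. This affine function is therefore nonconstant on the polytope, and its zero set is null. There are finitely many $\sigma$. ∎

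*Proof of Proposition 3.2.* Let $\mathbb Q$ be the law of the data when $P_1,\dots,P_K$ are independent and uniform on the simplex over $\mathcal X$. Consider one environment, with state counts $n_x$ and $\sigma$-class counts $Y_c$. Given $\sigma^*=\sigma$ and $\omega$, its sample sequence has probability

$$\prod_xn_x!\;\prod_c\frac{\omega_c^{Y_c}(m-1)!}{(m+Y_c-1)!}.$$

Under $\mathbb Q$ it has probability $\prod_xn_x!\,(S-1)!/(S+n-1)!$. The ratio is

$$h_{m+Y}(\omega)/h_m(\omega).\tag{4}$$

The prior density of $\omega$ is proportional to $h_m^K$. If this prior is conditioned on a symmetric set $B\subseteq\Delta$, the likelihood ratio of $\sigma$ against $\mathbb Q$ is

$$L_\sigma=\frac1{Z_B}\int_B\prod_{k=1}^Kh_{m+Y_k}(\mu)\,d\mu,\qquad Z_B=\int_Bh_m^K.\tag{5}$$

This is a Savage–Dickey representation (Dickey, 1971). For $B=\Delta$, evaluating the Dirichlet integral gives the claim, since every row of $(M_{kc})$ has sum $n+S-q$. ∎

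### B.2 Likelihood ratio estimates

The proof of Theorem 3.1 has three steps:

1. We compute the typical size of $L_{\sigma^*}$.
2. We bound the expected likelihood ratio of every competitor.
3. We compare the truth with the sum of its competitors.

In this subsection we assume only that $m\to\infty$ and $t:=n/S\to\infty$. Set

$$B=\{\mu\in\Delta:\ |\mu-u|\le(KS)^{-1/2}\min(t,S)^{1/4}\}.$$

Since $\mathbb E|\omega-u|^2=O(1/(KS))$, we have $\mathbb P(\omega\in B)\to1$. Conditioning on this event changes all probabilities by $o(1)$, so we work in the conditioned model and use (5). Expectations in the lemmas are conditional on $\sigma^*$.

Put $G=h_m(u)$. The identity $h_m^K=G^Kh_a/h_a(u)$ and (3) give

$$Z_B=(1+o(1))\,G^{K-1}K^{-(q-1)/2}.\tag{6}$$

**Lemma B.1 (One count vector).** *Let $(b,n')$ be $(m,n)$ or $(a,Kn)$. Given $\omega\in B$, let $Y\sim\mathrm{Mult}(n',\omega)$ and*

$$\xi=\log h_{b+Y}(\omega)-\log\big(G\,(n'/S)^{(q-1)/2}\big).$$

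*Uniformly in $\omega$, we have $\mathbb E\xi\to-(q-1)/2$ and $\operatorname{Var}\xi\le C$ for large $m$.*

*Proof.* Consider any sequence $\omega\in B$. In both cases $b=o(n')$, $\omega\to u$ and $b|\omega-u|=o(\sqrt{n'})$. With $y=Y+b-1$ and $M$ as in (1), we get $M\sim n'$ and

$$y-M\omega=Y-n'\omega+o(\sqrt{n'}).$$

When this vector is $O(\sqrt M)$, Stirling's formula with (1) and (3) gives

$$\xi=-\frac12\sum_c\frac{(y_c-M\omega_c)^2}{M\omega_c}+o(1).$$

Thus $\xi$ converges in distribution to $-\chi^2_{q-1}/2$.

For every $y$, (2) gives $\mathrm{Mult}(y;M,\omega)\le CM^{-(q-1)/2}$. It also gives

$$\mathrm{Mult}(y;M,\omega)=\mathrm{Mult}(y;M,y/M)\,e^{-M\,\mathrm{KL}(y/M\,\|\,\omega)}\ge c_0M^{-(q-1)/2}e^{-C|y-M\omega|^2/M},$$

where we bounded relative entropy by the $\chi^2$ divergence. Hence $|\xi|\le C(1+|Y-n'\omega|^2/n')$. The right side has bounded third moment, which proves both claims. ∎

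**Lemma B.2 (The true partition).** *For each $\delta'>0$ there is $C_1=C_1(q,\delta')$ such that, for large $m$,*

$$\mathbb P(\lambda_-\le L_{\sigma^*}\le\lambda_+)\ge1-\delta',\qquad \log\lambda_\pm=\frac D2(\log t-1)\pm\big(C_1\sqrt D+o(D)\big),$$

*where the $o(D)$ term is deterministic.*

*Proof.* Given $\omega$, the class counts $Y_k$ of $\sigma^*$ are independent $\mathrm{Mult}(n,\omega)$ vectors. Let $Y_+=\sum_kY_k$. The integrand in (5) is proportional to $h_{a+Y_+}$. Evaluating the proportionality constant at $\omega$, as in Chib (1995), gives

$$L_{\sigma^*}=\frac{\beta}{Z_B}\,\frac{\prod_kh_{m+Y_k}(\omega)}{h_{a+Y_+}(\omega)},\qquad\beta=\int_Bh_{a+Y_+}.$$

In the unconditioned model, $\beta$ is the posterior probability of $B$ given $\sigma^*$ and the data. Its mean tends to one, so $\beta\to1$ in probability in both models.

Let $\xi_1,\dots,\xi_K,\xi_+$ be the variables of Lemma B.1 for $Y_1,\dots,Y_K,Y_+$. By (6),

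$$\log L_{\sigma^*}=\frac D2\log t+\sum_k\xi_k-\xi_++o_{\mathbb P}(1).$$

Given $\omega$, the variable $\sum_k\xi_k-\xi_+$ has mean $-D/2+o(D)$ and standard deviation at most $C\sqrt D$. Chebyshev's inequality finishes the proof. ∎

Now fix a competitor $\sigma$. Let $T$ be its overlap matrix, with rows indexed by the classes of $\sigma^*$, and put $p_j=P_1(\sigma=j)$. The Dirichlet covariance formula gives

$$\operatorname{Var}\Big(\sum_jy_jp_j\Bigm|\omega\Big)=\sum_i\frac{\omega_i^2}{m+1}\sum_{j<j'}\frac{T_{ij}T_{ij'}}{m^2}(y_j-y_{j'})^2.\tag{7}$$

Let $Y_1$ be the $\sigma$-class counts of the first environment, and define $\varphi_\omega(\mu)=\mathbb E[h_{m+Y_1}(\mu)\mid\omega]$. This is a probability density on $\Delta$. Environments are independent and identically distributed given $\omega$, so

$$\mathbb E[L_\sigma\mid\omega]=\frac1{Z_B}\int_B\varphi_\omega^K\le\frac{(\sup_B\varphi_\omega)^{K-1}}{Z_B}.\tag{8}$$

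**Lemma B.3 (A general competitor).** *Let $J\subset[q]$ have size $r$, where $1\le r\le q-1$. Suppose that, for all $\omega\in B$, the conditional covariance of $p_J$ is at least $(v/S)I$ with $v>0$. Then*

$$\mathbb EL_\sigma\le C^D\big(t^{(q-1-r)/2}\,v^{-r/2}\big)^{K-1}.$$

*Proof.* By (F1) and (F2), the conditional density of $p_J$ is at most $g^*=C(S/v)^{r/2}$. Integrating the multinomial mass function over $p_J$ gives, for every $y$,

$$\mathbb P\big((Y_1)_J=y\mid\omega\big)\le g^*\frac{n!}{(n+r)!}\le g^*n^{-r}.$$

Let $\mu\in B$ and $M=n+S-q$. Apply (1) and (2), bounding each Poisson factor outside $J$ by $Cn^{-1/2}$. This gives

$$h_{m+Y}(\mu)\le Cn^{(q-1+r)/2}\prod_{c\in J}\mathrm{Pois}(Y_c+m-1;M\mu_c).$$

The product sums to at most one over $Y_J$. Hence $\varphi_\omega(\mu)\le Cg^*n^{(q-1-r)/2}$. Substitute this into (8), and use (6) and $G\ge c_0S^{(q-1)/2}$. ∎

**Lemma B.4 (A nearly independent competitor).** *For every $\eta>0$ there is $\varepsilon>0$ such that, for large $m$, every $\sigma$ that is $\varepsilon$-independent of $\sigma^*$ satisfies*

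$$\mathbb EL_\sigma\le2K^{(q-1)/2}e^{\eta D}.$$

*If $K$ is fixed, the bound can be replaced by $1+\eta$.*

*Proof.* It suffices to treat sequences with $T_{ij}/m\to1/q$ and $\omega\in B$. Let $g$ be the conditional density of $p$ on $\Delta$. Then

$$\varphi_\omega(\mu)=\int\mathcal K(p,\mu)g(p)\,dp,\qquad \mathcal K(p,\mu)=\sum_Y\mathrm{Mult}(Y;n,p)\,h_{m+Y}(\mu).$$

We have $\int\mathcal K\,d\mu=1$. By (1), with $M=n+S-q$,

$$\int\mathcal K\,dp=\frac{n!}{(n+q-1)!}\sum_Yh_{m+Y}(\mu)\le\prod_{i=1}^{q-1}\frac{M+i}{n+i}\le\kappa:=(1+1/t)^{q-1}.$$

Therefore $\sup\varphi_\omega\le\kappa\sup g$. Hölder's inequality also gives $\int\varphi_\omega^K\le\kappa^{K-1}\int g^K$.

The vector $p$ is the sum over $i$ of $\omega_i$ times independent $\mathrm{Dir}(T_{i1},\dots,T_{iq})$ vectors. By the central limit theorem for Dirichlet vectors and (7), the first $q-1$ coordinates of $\sqrt S\,(p-\mathbb E[p\mid\omega])$ converge to a Gaussian. Its covariance is $q^{-1}I-q^{-2}\mathbf 1\mathbf 1^\top$, which has determinant $q^{-q}$.

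By (F1), (F3) and (3), $\sup g\sim G$. For fixed $K$, the same facts give $\int g^K\sim G^{K-1}K^{-(q-1)/2}$. Since $\kappa\to1$, both claims follow from (6) and (8). ∎

### B.3 Proof for Theorem 3.1

An estimator may discard samples, and discarding samples cannot increase total variation. It is therefore enough to consider $n=\lfloor e^{-w}n^*\rfloor$ and $n=\lceil e^wn^*\rceil$. Since $K=o(m)$, we have $t\to\infty$ in both cases. Moreover,

$$\frac D2(\log t-1)=\log\Lambda\mp\frac{wD}2+o(D),\qquad t^{(K-1)/2}=\exp\Big(\frac{S\log q}{q-1}+o(S)\Big).\tag{9}$$

The minus sign belongs to the smaller $n$.

Split $\Sigma$ into three sets:

- $\mathcal N$ contains the partitions with $\mathrm{acc}(\sigma,\sigma^*)\ge1-t^{-1/2}$.
- $\mathcal I$ contains those that are $\varepsilon$-independent of $\sigma^*$, for a small fixed $\varepsilon$.
- $\mathcal R$ contains the rest.

Because $S=O(D\log t)$,

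$$|\mathcal N|\le\sum_{j\le S/\sqrt t}\binom Sjq^j\le(eq\sqrt t)^{S/\sqrt t}=e^{o(D)}.\tag{10}$$

If $K=o(m/\log m)$, then eventually $t>S^2$, and so $\mathcal N=\{\sigma^*\}$.

**Lemma B.5 (Partly correct partitions are negligible).** *For fixed $\varepsilon>0$, we have $\sum_{\sigma\in\mathcal R}\mathbb EL_\sigma\le\Lambda e^{-\Omega(S)}$.*

*Proof.* There are at most $(m+1)^{q^2}$ overlap matrices. A given matrix arises from at most $\exp(m\sum_iH_i)$ partitions, where $H_i$ is the entropy of its $i$th row divided by $m$. Also $\Lambda=q^Se^{-o(S)}$ and $C^D=e^{o(S)}$. It therefore suffices to bound the contribution of each matrix by $q^Se^{-\Omega(S)}$.

Fix a small $\varepsilon_1\le q^{-2}$, depending only on $q$. Call a cell *thick* if $T_{ij}\ge\varepsilon_1m$. Consider the bipartite graph on rows and columns whose edges are the thick cells. All other cells together contain fewer than $m$ states. Since every row and column sums to $m$, each component has equally many rows and columns. Let these numbers be $d_1,\dots,d_s$, and put $r=q-s=\sum_l(d_l-1)$.

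A row in component $l$ has entropy at most $\log d_l+\eta_1$, where $\eta_1\to0$ as $\varepsilon_1\to0$. The function $d\log d/(d-1)$ is strictly increasing for $d>1$, and $d_l\le r+1$. Hence

$$m\sum_iH_i\le m(r+1)\log(r+1)+\eta_1S.\tag{11}$$

If $r\ge1$, form $J$ by omitting one column from each component. Every column of $J$ is connected to an omitted column through thick cells. Applying (7) to vectors supported on $J$ shows that Lemma B.3 holds with $v=c_0$.

*Case $r=q-1$.* Each partition contributes $e^{o(S)}$. It is not $\varepsilon$-independent of $\sigma^*$, so Pinsker's inequality gives $H_i\le\log q-2\varepsilon^2$ for some row. The total is at most $q^Se^{-2\varepsilon^2m+o(S)}$.

*Case $1\le r\le q-2$.* By (9), (11) and Lemma B.3, the total is at most

$$q^S\exp\Big(-m\Big[\frac{r\,q\log q}{q-1}-(r+1)\log(r+1)\Big]+\eta_1S+o(S)\Big).$$

The bracket is positive by the strict monotonicity above. The claim follows for small $\varepsilon_1$.

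*Case $r=0$.* Relabel so that the thick cells are diagonal. Then $T_{ii}\ge m/2$ for all $i$. Since $\sigma\notin\mathcal N$, some off-diagonal cell satisfies $T_{ij}\ge S/(q^2\sqrt t)$. By (7), Lemma B.3 applies with $J=\{j\}$ and $v=c_0t^{-1/2}$. It gives

$$\mathbb EL_\sigma\le C^Dt^{D/2}\,t^{-(K-1)/4}.$$

By (9) and (11), the total is at most $q^S\exp\big(-\frac{S\log q}{2(q-1)}+\eta_1S+o(S)\big)$. Again the claim follows for small $\varepsilon_1$. ∎

Below, we first choose $\delta'$ small in terms of $q$ and $\delta$. We then choose $C_\delta$ large in terms of $q$, $\delta'$ and $C_1$.

*Proof of part 2.* Choose $\varepsilon$ from Lemma B.4 with $\eta=\delta/4$. Lemmas B.4 and B.5 give

$$\mathbb E\sum_{\sigma\notin\mathcal N}L_\sigma\le3\Lambda K^{(q-1)/2}e^{\delta D/4}.$$

By (9), for large $m$,

$$\lambda_-\ge\Lambda\exp\big(\delta D/4+(C_\delta/2-C_1)\sqrt D\big).$$

Also $K^{(q-1)/2}\le e^{(q-1)\sqrt D}$. For large $C_\delta$, Markov's inequality shows that the sum is smaller than $\lambda_-$ with probability at least $1-\delta'$.

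By Lemma B.2, with probability at least $1-2\delta'$ every maximizer of $L_\sigma$ lies in $\mathcal N$. It then has accuracy at least $1-t^{-1/2}$. When $\mathcal N=\{\sigma^*\}$, recovery is exact. The Fisher rule maximizes the probability of exact recovery in the original model, so it inherits that guarantee. ∎

*Proof of part 1.* Let $W=\Lambda^{-1}\sum_\sigma L_\sigma$. This is the density of the law of the data with respect to $\mathbb Q$. Hence

$$\mathbb P(W\le\delta')=\mathbb E_{\mathbb Q}[W\mathbf 1\{W\le\delta'\}]\le\delta'.$$

By (9), (10) and Lemma B.5, for large $C_\delta$ and $m$,

$$\frac1\Lambda\Big(|\mathcal N|\lambda_++\sum_{\sigma\in\mathcal R}\mathbb EL_\sigma\Big)\le\delta'^2.\tag{12}$$

Draw $\sigma'$ from the posterior, which gives $\sigma$ the mass $L_\sigma/(\Lambda W)$. The pairs $(\sigma',\text{data})$ and $(\sigma^*,\text{data})$ have the same law, so $\mathbb P(L_{\sigma'}>\lambda_+)\le\delta'$. Together with (12), this yields

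$$\mathbb P(\sigma'\notin\mathcal I)\le\mathbb P(L_{\sigma'}>\lambda_+)+\mathbb P(W\le\delta')+\delta'^2/\delta'\le3\delta'.\tag{13}$$

To pass to arbitrary estimators, define $\Phi_\sigma(x,x')=\mathbf 1\{\sigma(x)=\sigma(x')\}-1/q$. Use the inner product that averages over $\mathcal X^2$, so that $\|\Phi_\sigma\|\le1$. Let $\hat\sigma$ be any labelling, with class proportions $b_j$ and overlap matrix $T$ with $\sigma^*$. Expanding the product gives

$$\langle\Phi_{\hat\sigma},\Phi_{\sigma^*}\rangle=\sum_{i,j}\Big(\frac{T_{ij}}S-\frac{b_j}q\Big)^2\ge\frac1q\Big(\mathrm{acc}(\hat\sigma,\sigma^*)-\frac1q\Big)^2.\tag{14}$$

The inequality is Cauchy–Schwarz on the $q$ cells of the best label matching.

By (13) and the equality in (14), $\mathbb E\langle\Phi_{\sigma'},\Phi_{\sigma^*}\rangle\le\varepsilon^2+3\delta'$. Since $\sigma'$ and $\sigma^*$ are independent posterior draws given the data,

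$$\mathbb E\langle\Phi_{\hat\sigma},\Phi_{\sigma^*}\rangle\le\Big(\mathbb E\big\|\mathbb E[\Phi_{\sigma^*}\mid\text{data}]\big\|^2\Big)^{1/2}\le(\varepsilon^2+3\delta')^{1/2}.$$

Thus $\mathbb E\,\mathrm{acc}(\hat\sigma,\sigma^*)\le1/q+\sqrt q\,(\varepsilon^2+3\delta')^{1/4}$. Take $\varepsilon$ and $\delta'$ small. ∎

*Proof of part 3.* Let $\widetilde W=\Lambda^{-1}\sum_\sigma L_\sigma\mathbf 1\{L_\sigma\le\lambda_+\}$. Lemma B.2 gives $\mathbb E_{\mathbb Q}\widetilde W\ge1-\delta'$. Apply the second claim of Lemma B.4 with $\eta=\delta'$. Together with (12), it gives

$$\mathbb E_{\mathbb Q}\widetilde W^2\le\mathbb E_{\mathbb Q}[W\widetilde W]=\mathbb E\widetilde W\le1+\delta'+\delta'^2.$$

Therefore $\mathbb E_{\mathbb Q}(\widetilde W-1)^2\le4\delta'$. Since $W\ge\widetilde W$ and $\mathbb E_{\mathbb Q}W=1$, we obtain $\mathbb E_{\mathbb Q}|W-1|\le2\sqrt{\delta'}+\delta'$. ∎

### B.4 Proof for Theorem 3.2

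*Part 1.* We use the original, unconditioned model. Mutual information is at most the relative entropy from the law of the data given $\sigma^*$ to $\mathbb Q$. By convexity, this is at most $K$ times the one-environment relative entropy given $\omega$, averaged over $\omega$.

The ratio (4) compares two laws for the sequence of classes. In the first, the classes are independent with law $\omega$. In the second, after $i$ draws with counts $Y^{(i)}$, the next class has law $\hat\omega^{(i)}=(Y^{(i)}+m)/(i+S)$.

Bound relative entropy by the $\chi^2$ divergence, and use $\hat\omega_c^{(i)}\ge m/(i+S)$. This gives

$$\mathbb E\,\mathrm{KL}(\omega\,\|\,\hat\omega^{(i)})\le\frac{\mathbb E|Y^{(i)}-i\omega|^2+S^2\,\mathbb E|\omega-u|^2}{(i+S)m}\le\frac1m.$$

Here the cross term has mean zero, $\mathbb E|Y^{(i)}-i\omega|^2\le i$, and $\mathbb E|\omega-u|^2\le1/(qa)\le1/S$. The chain rule gives $I(\sigma^*;\text{data})\le Kn/m$.

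A uniformly random labelling of $\mathcal X$ is balanced with probability at least $(S+1)^{-q}$. By Hoeffding's inequality, a fixed output therefore has accuracy at least $1/q+\delta$ with prior probability at most

$$q!\,(S+1)^qe^{-2\delta^2S}\le e^{-\delta^2S}$$

for large $m$. Apply (F4).

*Part 2.* For a fixed integer $\ell$, take $K=\lfloor S/\ell\rfloor$ and $n=\lceil e^wn^*\rceil$. Since $\Lambda\le q^S$, we have $Kn=O_{q,\delta,\ell}(S^2)$.

Suppose that for every $\ell$ this choice fails for arbitrarily large $m$. Select failing values $m_\ell$ growing quickly. Along this sequence $K=o(m)$, which contradicts part 2 of Theorem 3.1. Hence some $\ell$ works for all large $m$. ∎

### B.5 Proof for Theorem 3.3

Again take $n$ at the stated boundary. The hypothesis $K=o(\log|\mathcal H|)$ gives $t\to\infty$, so Appendix B.2 applies. The first identity in (9) holds with $|\mathcal H|$ in place of $\Lambda$.

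For part 1, every estimator satisfies

$$\mathbb P(\hat\sigma=\sigma^*)\le\mathbb P(L_{\sigma^*}>\lambda_+)+\frac1{|\mathcal H|}\sum_{\sigma\in\mathcal H}\lambda_+\,\mathbb Q(\hat\sigma=\sigma)\le\delta'+\frac{\lambda_+}{|\mathcal H|}.$$

The last term is at most $\delta'$ for large $C_\delta$ and $m$.

For part 2, Lemma B.4 applies to every competitor in $\mathcal H$. Repeat the proof of part 2 of Theorem 3.1 with $\mathcal N=\{\sigma^*\}$ and $\mathcal R$ empty. ∎

### B.6 Proofs for Section 5

*Proof of Proposition 5.1.* Fix $\eta=\delta/10$, where we may assume $\delta<1$. Call a state *heavy* if its probability within its class is at least $\eta/m$ in both environments. Represent uniform Dirichlet vectors as normalized exponentials. By the law of large numbers, with probability tending to one, each class has at most $3\eta m$ other states and $\omega_c\ge1/(2q)$.

Join two states whenever they form an observed pair. Edges stay within classes. Two disjoint sets of at least $\eta m$ heavy states in one class are joined by a given pair with probability at least $\eta^4/(2q)$. There are at most $4^S$ choices of these sets. Hence all of them are joined, with probability tending to one, once $n\ge4qS/\eta^4$.

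Each class then has a component containing all but $2\eta m$ of its heavy states. Otherwise its components could be divided into two groups with at least $\eta m$ heavy states each. This component contains at least $(1-5\eta)m>m/2$ states. Giving distinct labels to the $q$ largest components achieves accuracy at least $1-\delta$. ∎

*Proof of Proposition 5.2.* Let $P_2$ be uniform, and put $\gamma_c=m^{c-q}/(2S)$. In class $c$, let $P_1$ give mass $1/S-\gamma_c$ to $m-1$ states and mass $1/S+(m-1)\gamma_c$ to the remaining state. The class marginals agree.

For any set $U\subseteq\mathcal X$,

$$P_1(U)-P_2(U)=\gamma_1\sum_ck_c\,m^{c-1}$$

with integers $|k_c|\le m-1$. Moreover, $k_c=0$ exactly when $U$ contains all or none of class $c$. The highest nonzero term exceeds the sum of the lower terms in absolute value. Thus the difference has absolute value at least $\gamma_1$ unless $U$ is a union of classes.

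Every $\sigma\ne\sigma^*$ consequently violates invariance by at least $\gamma_1\ge c_0S^{-q}$. By Hoeffding's inequality and a union bound over the $2^S$ sets, $O(S/\gamma_1^2)=O(S^{2q+1})$ samples estimate all these differences within $\gamma_1/3$, with probability tending to one. On that event, $\sigma^*$ is the unique minimizer. ∎
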